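# Undoing saturation in bivariate long-tailed data

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary ratings matrix records whether a user met an item, but not how often. In the saturation model of Dyer and Owen, the hidden counts are independent Poisson variables whose means are a user's activity times an item's share. We ask how well the shares can be recovered when neither factor has a known form. We assume that the shares decay at least polynomially, with consecutive ratios tending to one, and we place mild size conditions on the activities. When about $n$ users are seen, the locally optimal sup-norm error is $n^{-\theta/2+o(1)}$. The exponent $\theta\in(0,1]$ is computed from the subset sums of the shares and their harmonic measure in the right half-plane. One estimator attains it without knowing it. For Zipf shares proportional to $j^{-b}$, we have $\theta=1$ exactly when $\zeta(b)\ge2$, that is, when $b\le1.7286\ldots$. At $b=2$ the exponent is about $0.84$.

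## 1 Introduction

Many large data sets are deduplicated before anyone analyzes them. A ratings file shows that a user knows a song, but not how often she played it. A link graph shows that two sites are connected, but not how much traffic passed between them. When the variables are long-tailed, almost all of the underlying events may be discarded in this way, and the most popular entities lose the most.

Dyer and Owen (2011) describe this by a saturation model. Row $i$ meets column $j$ a Poisson number of times, with mean proportional to $i^{-a}j^{-b}$, and we learn only whether that number is positive. They found that saturation distorts the margins. The largest columns appear to follow a Zipf law with exponent $b/a$ instead of $b$, so the apparent popularity of an item depends on how activity is spread among the users.

Can the distortion be undone? If both Zipf forms are trusted, there are only three parameters to fit. Here we trust neither. Every row has its own unknown activity and every column its own unknown share. A typical row has only a few ones, so its activity cannot be estimated.

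The shares can nevertheless be recovered, and the long tail is what makes this possible. The number of rows reached by a set of columns acts as a balance, and the rare columns supply a box of small weights. If each item is outweighed by all the smaller ones together, we attain the parametric rate up to a logarithmic factor. A heavier item may be impossible to balance. Its share must then be found by analytic continuation, at a slower polynomial rate. We determine the exponent of that rate, with matching upper and lower bounds. For Zipf–Mandelbrot shares, the slowdown begins when the top item takes more than half of the traffic.

The closest earlier work is on binary panel data with fixed effects. Chamberlain (2010) showed that, with two columns and bounded covariates, identification can fail for every link other than the logistic. Davezies et al. (2023) found a wider family of tractable links for three or more columns. The saturation link is outside that family. Polyanskiy and Wu (2021) use complex analysis to locate transitions from parametric to slower rates in unseen species problems. Their targets are linear functionals of a mixing distribution with a known kernel, whereas our target is part of the kernel. We know of no earlier rate for the present problem.

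Section 2 sets up the model and the estimator. Section 3 defines the exponent and states the bounds. Section 4 works out the Zipf and Zipf–Mandelbrot cases, and Section 5 discusses limitations. All proofs are collected in the Appendix.

## 2 Weighing columns

### 2.1 The model

For $i,j\in\mathbb N=\{1,2,\dots\}$, let
$$
Y_{ij}\sim\mathrm{Poi}(x_iw_j)\ \text{ independently},\qquad X_{ij}=\mathbf 1_{Y_{ij}\ge1}. \tag{1}
$$
The *activities* $x_i\ge0$ have a finite sum $N$. The *shares* $w_j\ge0$ sum to one. We observe $X$ and wish to estimate $w$. For a summable sequence $v$ we write $v_A=\sum_{j\in A}v_j$, and we put $[m]=\{1,\dots,m\}$.

The activities enter through the function
$$
\Phi_x(s)=\sum_i(1-e^{-sx_i}).
$$
We let $x$ and $w$ depend on an index $n\to\infty$, and require that for some fixed $\kappa\ge1$ and all large $n$,
$$
\Phi_x(1)\le\kappa n,\qquad \Phi_x'(1)\ge n/\kappa,\qquad N\le n^\kappa. \tag{2}
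$$
Here $\Phi_x(1)$ is the expected number of nonempty rows, and $\Phi_x'(1)$ is the expected number of rows with exactly one latent event. Both are therefore of order $n$. The Zipf activities $x_i=Ni^{-a}/\zeta(a)$, with $a>1$, satisfy (2) with $n=N^{1/a}$.

We call a positive, nonincreasing probability vector $y$ *long-tailed* if $y_{j+1}/y_j\to1$ and $y_j=O(j^{-b})$ for some $b>1$. A sequence of pairs $(x,w)$ is *admissible at $y$* if (2) holds and $\sup_j|w_j/y_j-1|\to0$. The case $w=y$ is included. Letting $w$ move is what makes a lower bound meaningful.

### 2.2 Reach and the estimator

The *reach* $K(A)$ of a set $A$ of columns is the number of rows with a one somewhere in $A$. It is a sum of independent indicators, and
$$
\mathbb E(K(A))=\Phi_x(w_A). \tag{3}
$$
The function $\Phi_x$ is unknown, but it is strictly increasing and is the same for every $A$. Sets of equal expected reach therefore have equal total share. Suppose that two disjoint bundles of rare items balance each other, and that together they balance item $j$. Then $w_j$ is twice the share of either bundle, whatever the activities are.

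Our estimator makes many such comparisons at once. Let $k=\lceil\log^2(2+K(\mathbb N))\rceil$, and let $\mathcal A_k$ consist of the sets $A$ with $|A|\le k$ or $|A^c|\le k$. Choose $(\hat x,\hat w)$ to bring
$$
\sup_{A\in\mathcal A_k}\bigl|K(A)-\Phi_{\hat x}(\hat w_A)\bigr| \tag{4}
$$
within $1$ of its infimum over all summable activities and all probability vectors. This criterion uses no knowledge of $n$, $\kappa$ or $y$, and no ordering of the rows or columns.

### 2.3 Panel models and comparative probability

Model (1) is a fixed effects binary panel with the complementary log-log link. In terms of $v=\log x_i+\log w_j$, the odds of a one are $\exp(e^v)-1$. Davezies et al. (2023) require the odds, or their reciprocal, to be a finite sum of exponentials in $v$. For general links, Dhaene and Weidner (2023) construct approximate moment conditions that connect with bias corrections for long panels. We have infinitely many columns, but their shares are summable, so the information in a typical row stays bounded.

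Turning comparisons of sets into numbers by fine subdivision is an idea from the foundations of probability (Savage, 1954). Mackenzie (2019) treats atoms that are sufficiently outweighed by smaller ones. Honoré (1993) identifies duration models from a sum inside an unknown Laplace transform, as in (3). Those results concern exact identification. We need stability under noise, and we must also handle atoms that nothing balances.

## 3 Rates of recovery

### 3.1 The exponent

Fix a long-tailed $y$ and put $R_j=\sum_{l>j}y_l$. By (3), reach probes $\Phi_x$ only on the set of subset sums,
$$
E=\{y_A:A\subseteq\mathbb N\}\subseteq[0,1].
$$
Kakeya (1914) showed that if $y_j\le R_j$ for all $j>J$, then the subset sums of $(y_j)_{j>J}$ fill $[0,R_J]$. A long-tailed $y$ meets this condition for every large $J$, and then
$$
E=\bigcup_{B\subseteq[J]}[\,y_B,\ y_B+R_J\,]. \tag{5}
$$
So $E$ is a finite union of intervals, possibly separated by gaps.

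Let $H=\{s\in\mathbb C:\operatorname{Re}s>0\}$. For $s\in H$, the harmonic measure $\omega(s)$ is the probability that planar Brownian motion started at $s$ meets $E$ before the imaginary axis. Set $\omega(0)=1$. On $[0,1]$ the function $\omega$ is continuous. It equals $1$ on $E$ and lies strictly between $0$ and $1$ in the gaps. Roughly, an analytic function known to within $\epsilon$ on $E$ is known to within $\epsilon^{\omega(s)}$ at $s$.

For $0<t<1$, call a finitely supported real sequence $\delta$ *$t$-hidden* if
$$
\delta_A=\delta_{A'}\quad\text{whenever }\omega>t\text{ on the closed segment from }y_A\text{ to }y_{A'}.
$$
Perturbing $y$ in such a direction slides pieces of $E$ rigidly, and changes only the gaps in which $\omega$ falls to $t$ or below. Define
$$
\theta(y)=\sup\{t\in(0,1):\text{only }\delta=0\text{ is }t\text{-hidden}\}. \tag{6}
$$
The set of $t$-hidden sequences grows with $t$, and $0<\min_{[0,1]}\omega\le\theta(y)\le1$.

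Hidden sequences vanish beyond any $J$ that meets Kakeya's condition. Indeed, suppose that the last nonzero index were some $j>J$. Then $y_j=y_A$ for a set $A$ of later indices, which forces $\delta_j=\delta_A=0$.

### 3.2 Upper and lower bounds

**Theorem 1.** *Let $y$ be long-tailed and let $(x,w)$ be admissible at $y$. For every $t<\theta(y)$, the estimator defined by (4) satisfies*
$$
\mathbb P\bigl(\|\hat w-w\|_\infty\le n^{-t/2}\bigr)\to1 .
$$
*If $y_j<R_j$ for all $j$, then $\|\hat w-w\|_\infty=O_P(n^{-1/2}\log^2n)$.*

*Proof.* See Sections 6.1 to 6.3. □

No estimator has a better exponent, even one that is told $y$ and is told that the activities are asymptotically Zipf.

**Theorem 2.** *Let $y$ be long-tailed, $t>\theta(y)$ and $a>1$. For any sequence of estimators $\tilde w$, there is a sequence $(x,w)$ admissible at $y$ such that*
$$
\liminf_{n\to\infty}\ \mathbb P\bigl(\|\tilde w-w\|_\infty>n^{-t/2}\bigr)\ge\tfrac12 .
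$$
*It can be chosen so that $\#\{i:x_i>v\}/n\to v^{-1/a}$ for every $v>0$, as for the Zipf activities $x_i=(n/i)^a$.*

*Proof.* See Section 6.4. □

The logarithms in Theorem 1 can be removed under power law conditions, if the estimator may use the order of the columns under $y$. Let $\mathcal B_M$ consist of $\mathbb N$, the sets $\{j\}^c$ for $j\le M$, and the finite sets $A$ with $|A\cap[2^m]|\le Mm$ for all $m\ge1$.

**Theorem 3.** *Let $y$ be long-tailed, with $y_j\asymp j^{-b}$ and $y_j<R_j$ for all $j$. Let $(x,w)$ be admissible at $y$, with $\Phi_x(s)\le\kappa ns^\gamma$ on $[0,1]$ for some fixed $\gamma>0$. If $\mathcal A_k$ in (4) is replaced by $\mathcal B_M$, for a large enough $M$ depending only on $y$, then $\|\hat w-w\|_\infty=O_P(n^{-1/2})$.*

*Proof.* See Section 6.5. □

Zipf activities meet the extra condition with $\gamma=1/a$.

## 4 Examples

### 4.1 Zipf–Mandelbrot shares

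**Theorem 4.** *Let $y_j\propto(j+k_0)^{-b}$, with $k_0>-1$ and $b>1$.*

*(i) If $y_1\le1/2$, then $\theta(y)=1$. If $y_1<1/2$, then also $y_j<R_j$ for all $j$.*

*(ii) If $y_1>1/2$, then*
$$
\theta(y)=\min_{j:\,y_j>R_j}\ \max_{B\subseteq[j-1]}\ \min\{\omega(s):y_B+R_j\le s\le y_B+y_j\}<1 .
$$

*(iii) Suppose that $y_1>1/2$ and $y_2\le R_2$. Put $p=y_1$, $\bar p=1-p$ and $D(v)=(v-\bar p^2)(p^2-v)(1-v)$. Then*
$$
\theta(y)=1-\frac{p\bar p}{\pi}\int_{\bar p^2}^{v_*}\Bigl(\frac1v-\frac1{v_*}\Bigr)\frac{\mathrm dv}{\sqrt{D(v)}}, \tag{7}
$$
*where $v_*\in(\bar p^2,p^2)$ is the value for which the same integrand integrates to zero over $(\bar p^2,p^2)$.*

*Proof.* See Section 6.6. □

### 4.2 Numerical values

For the Zipf law, $y_1=1/\zeta(b)$. The threshold is therefore the root $b=1.7286\ldots$ of $\zeta(b)=2$. Formula (7) applies from there until about $b=2.42$, where further gaps open. Table 1 gives some values.

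| $b$ | $\le1.7286$ | $1.8$ | $2.0$ | $2.4$ |
|---|---|---|---|---|
| top share $y_1$ | $\le0.5$ | $0.531$ | $0.608$ | $0.723$ |
| $\theta$ | $1$ | $0.95$ | $0.84$ | $0.66$ |

Table 1: Exponents for Zipf shares. The optimal error is $n^{-\theta/2+o(1)}$. The last three values of $\theta$ come from numerical quadrature in (7).

Transposing the matrix gives the same results for the row shares $x_i/N$, with $n$ now the order of the number of nonempty columns. The example simulated by Dyer and Owen, with $a=1.5$ and $b=2.5$, has one margin on each side of the threshold.

Outside the Zipf–Mandelbrot family, a gap need not lower the exponent. Take five head weights proportional to $9,8,7,6,5$, followed by a long tail of total weight $1.5$ that meets Kakeya's condition. There is a gap from $1.5$ to $5$. But the intervals starting at $5,\dots,9$ overlap in a chain, so a hidden $\delta$ is constant on the head. The intervals starting at $9+8$ and $7+6+5$ also overlap, so that constant is zero and $\theta=1$.

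## 5 Discussion

Saturation can discard nearly all of the latent events, yet long-tailed shares can still be recovered at a polynomial rate. No model for the activities is needed beyond (2). The share of the top item is learned by comparing it with bundles of rare items, so trimming the rare columns before an analysis throws away the weights that this method relies on.

The results have several limits. We assume a latent mean of rank one, so users differ in activity but not in taste. The estimator is defined by an infinite dimensional fit, and we have not given an efficient algorithm for it. When $\theta<1$ we determine the rate only to within a factor $n^{o(1)}$. We have also not treated the total traffic $N$, whose estimation would call for relative accuracy deep in the tail.

## 6 Appendix: Proofs

Sections 6.1 to 6.3 give the upper bound and Section 6.4 the lower bound. Theorems 3 and 4 follow in Sections 6.5 and 6.6. Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$.

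### 6.1 Concentration of reach

**Lemma 1.** *Let $(x,w)$ be admissible at a long-tailed $y$, and let $k_1=\lfloor2\log^2n\rfloor$. With probability tending to one,*
$$
|K(A)-\Phi_x(w_A)|\le\sqrt n\log^2n\quad\text{for all }A\in\mathcal A_{k_1}.
$$

*Proof.* Let $m_n=\lceil n^{(\kappa+1)/(b-1)}\rceil$. The expected number of latent events in columns beyond $m_n$ is at most $CNm_n^{1-b}\le C/n$. So with probability $1-O(1/n)$, replacing $A$ by $A\cap[m_n]$ changes no $K(A)$. It changes $\Phi_x(w_A)$ by at most $C/n$.

There are at most $2(m_n+1)^{k_1}\le\exp(C\log^3n)$ such intersections. The reach of each is a sum of independent indicators with mean at most $\kappa n$. By Bernstein's inequality, it deviates from its mean by more than $\frac12\sqrt n\log^2n$ with probability at most $2\exp(-c\log^4n)$. A union bound finishes the proof. □

On this event $K(\mathbb N)\asymp n$, so $\frac12\log^2n\le k\le k_1$. The true pair is a competitor in (4). Hence, with $\phi=\Phi_x/n$, $\psi=\Phi_{\hat x}/n$, $z=\hat w$ and $\epsilon=3n^{-1/2}\log^2n$,
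$$
|\phi(w_A)-\psi(z_A)|\le\epsilon\quad\text{whenever }\min(|A|,|A^c|)\le\tfrac12\log^2n. \tag{8}
$$
We call these sets *usable*.

The rest of the upper bound is deterministic. It applies to every sequence of fits that satisfies (8) with $1/n\le\epsilon\to0$. Its conclusions therefore hold uniformly on the event of Lemma 1.

### 6.2 Weighing with the tail

Choose $J_0$ so that $y_{j+2}\ge\frac34y_j$ for $j\ge J_0$, and put $\tau=y_{J_0+1}/2$. Choose $J\ge J_0$ so that $y_j\le\tau/2$ for $j>J$. This $J$ meets Kakeya's condition, so (5) holds. For large $n$,
$$
w_{j+2}\ge\tfrac23w_j\ \ (j\ge J_0),\qquad \tau<\min(w_{J_0},w_{J_0+1}),\qquad w_j\le\tau\ \ (j>J).
$$

**Lemma 2.** *If $\ell\ge J_0$ and $0\le s<w_\ell$, there is a set $G\subseteq\{\ell+2,\ell+4,\dots\}$ with $|G|\le C\log n$ and $0\le s-w_G\le n^{-\kappa}$. Its $r$th element has share at most $3^{1-r}$.*

*Proof.* If $s\le n^{-\kappa}$, stop. Otherwise take the first $j\in\{\ell+2,\ell+4,\dots\}$ with $w_j\le s$. Then $w_{j-2}>s$, so $w_j>2s/3$ and $s-w_j<s/3<w_j$. Put $j$ in $G$ and repeat with $(j,s-w_j)$ in place of $(\ell,s)$. □

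We call $G$ a *greedy set*. The next lemma shows that the fitted scale is nearly linear in the true one.

**Lemma 3.** *The map $h=\psi^{-1}\circ\phi$ is well defined on $[0,1]$. Put $\lambda=h(\tau)/\tau$, $f(s)=h(s)-\lambda s$ and $d=z-\lambda w$. Then $c\le\lambda\le C$, and the following hold with uniform constants.*

*(a) $f(w_A)=d_A+O(\epsilon)$ for usable $A$.*

*(b) $f=O(\epsilon)$ on $[0,\tau]$, and $d_j=O(\epsilon)$ for $j>J$.*

*(c) For fixed $\ell>J$ and $B\subseteq[\ell-1]$, we have $f=d_B+O(\epsilon)$ on $[w_B,w_B+w_\ell)$.*

*Proof.* Taking $A=\mathbb N$ in (8) gives $|\psi(1)-\phi(1)|\le\epsilon$, so $\psi(1)\le C$. By concavity, $\psi'(1/4)\le C$. Since $\phi'\ge1/\kappa$ on $[0,1]$, for $A=\{1\}$, $\{1\}^c$ and $\{J+1\}^c$ we have
$$
\psi(1)-\psi(z_A)\ge(1-w_A)/\kappa-2\epsilon\ge c. \tag{9}
$$
One of the first two sets has $z_A\ge1/2$, so $\psi'(1/2)\ge c$. By Hölder's inequality, $\psi'(1/2)\le\psi'(1/4)^{4/5}\psi'(3/2)^{1/5}$. Hence $\psi'\ge c$ on $[0,3/2]$. The third case of (9), together with $\psi'\le C$ on $[1/2,1]$, gives $z_{J+1}\ge c$.

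Now $\psi(3/2)>\phi(1)$, so $h$ maps $[0,1]$ into $[0,3/2]$. It satisfies $0\le h'\le CN/n\le Cn^{\kappa-1}$. By (8), for usable $A$ and $s\in[0,1]$,
$$
h(s)=z_A+O(\epsilon)\quad\text{if }|s-w_A|\le2n^{-\kappa}. \tag{10}
$$
This gives (a). It also gives $3/2\ge\lambda\tau\ge h(w_{J+1})\ge c$.

For (b), let $s,s'\ge0$ with $s+s'\le\tau$. Approximate them by greedy sets $G$ and $G'$ started at $\ell=J_0$ and $\ell=J_0+1$. These sets are disjoint, so (10) applied to $G$, $G'$ and $G\cup G'$ yields
$$
f(s+s')=f(s)+f(s')+O(\epsilon).
$$
We use a doubling argument in the manner of Hyers (1941). Let $f_{\max}=\max_{[0,\tau]}|f|$. For $s\le\tau/2$, taking $s'=s$ gives $|f(s)|\le f_{\max}/2+C\epsilon$. For $s>\tau/2$, taking $s'=\tau-s$ and using $f(\tau)=0$ gives the same bound with a larger $C$. Thus $f_{\max}=O(\epsilon)$. The claim about $d_j$ follows from (a).

For (c), let $0\le s<w_\ell$ and let $G$ be the greedy set for $(\ell,s)$. It is disjoint from $B$, so (10) gives $f(w_B+s)=d_B+d_G+O(\epsilon)$. Since $w_G\le\tau$, parts (a) and (b) give $d_G=O(\epsilon)$. □

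### 6.3 Crossing the gaps

By Lemma 3(c), $f$ is nearly constant on pieces of $E$, with constants that are not yet known. Differentiating removes them.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $\Omega$ be a bounded open set, and let $I\subset\Omega$ be a finite union of nondegenerate closed intervals. Let $\omega_{I,\Omega}(s)$ be the probability that Brownian motion from $s$ meets $I$ before leaving $\Omega$. This function is continuous on $\Omega$ and equals $1$ on $I$. An analytic function bounded by $C$ on $\Omega$ and by $C\epsilon$ on $I$ is bounded by $C\epsilon^{\omega_{I,\Omega}(s)}$ at $s$.

**Lemma 4.** *If $0<t<t'<1$, then $|f'|\le C\epsilon^t$ on $\{s\in[\tau,1]:\omega(s)\ge t'\}$.*

*Proof.* It is enough to show that every subsequence has a further subsequence along which such a bound holds.

On $H$ we have $|1-e^{-sx}|\le C(1+|s|)(1-e^{-x})$. So $\phi$ and $\psi$ are analytic on $H$ and bounded there by $C(1+|s|)$. By Montel's theorem we may assume that $\phi\to\phi_*$ and $\psi\to\psi_*$ locally uniformly, and that $\lambda\to\lambda_*>0$. Lemma 3(b) gives $\psi_*(\lambda_*s)=\phi_*(s)$ on $(0,\tau]$, and hence on $H$. Let $Z$ be the zero set of $\phi_*'$. Since $\phi_*'\ge1/\kappa$ on $(0,1]$, the set $Z$ is discrete and misses $(0,1]$.

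Let $\Omega$ be open with compact closure in $H\setminus Z$. Then $\psi_*'\ne0$ on $\lambda_*\overline\Omega$. By Rouché's theorem there is a small $r>0$ with the following property. For large $n$ and every $s\in\Omega$, the equation $\psi(\xi)=\phi(s)$ has exactly one root, a simple one, in the disc $|\xi-\lambda_*s|<r$, and this disc lies in $H$. The root is analytic in $s$. It is real for real $s$, by uniqueness, so it equals $h(s)$ on $\Omega\cap(0,1]$. Thus $f$ extends analytically to $\Omega$, with a bound that does not depend on $n$. Applying this to a slightly larger set bounds $f'$ as well.

Call an interval $(y_B,y_B+y_\ell)$ with $\ell>J$ and $B\subseteq[\ell-1]$ a *tile*. By (5), the tiles lie in $E$. They cover all but countably many points of $E$, as one sees by taking $B=B_0\cup\{J+1,\dots,\ell-1\}$ with $B_0\subseteq[J]$.

Let $E'$ be a finite union of nondegenerate closed intervals, each inside a tile, and take $\Omega\supset E'\cup[\tau,1]$. Fix $\eta\in(0,1)$. On each interval of $E'$, Lemma 3(c) gives $|f-d_B|\le C\epsilon$ for large $n$. The two-constants theorem then gives $|f-d_B|\le C\epsilon^{1-\eta}$ on a fixed complex neighborhood of that interval. By Cauchy's estimate, $|f'|\le C\epsilon^{1-\eta}$ on $E'$. A second use of the theorem yields
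$$
|f'(s)|\le C\epsilon^{(1-\eta)\omega_{E',\Omega}(s)},\qquad s\in\Omega .
$$

Now let $E'$ increase to the union of the tiles and $\Omega$ to $H\setminus Z$. At positive times, Brownian motion almost surely avoids any given countable set. When started in $E$, it returns to $E$ at arbitrarily small positive times. Hence $\omega_{E',\Omega}\uparrow\omega$ on $[\tau,1]$, and the convergence is uniform by Dini's theorem. We can therefore fix $E'$, $\Omega$ and $\eta$ so that $(1-\eta)\omega_{E',\Omega}\ge t$ at every point of $[\tau,1]$ where $\omega\ge t'$. □

**Proof of Theorem 1.** Let $0<t<\theta(y)$. Call $B,B'\subseteq[J]$ *linked* if $\omega>t$ on the segment from $y_B$ to $y_{B'}$. By continuity there is a $t'\in(t,1)$ such that, for large $n$ and all linked pairs, $\omega\ge t'$ on the segment from $w_B$ to $w_{B'}$. Lemmas 3(a), 3(b) and 4 give
$$
d_B-d_{B'}=O(\epsilon^t)\quad\text{for linked }B,B'.
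$$
Consider the linear map that sends $\delta\in\mathbb R^J$ to its differences $\delta_B-\delta_{B'}$ over linked pairs. For every $A$, the segment from $y_{A\cap[J]}$ to $y_A$ lies in $E$. So any vector in the kernel, extended by zeros, is $t$-hidden, and the map is injective. It follows that $d_j=O(\epsilon^t)$ for $j\le J$.

The segment $[y_{[J]},1]$ also lies in $E$, so the same lemmas give $1-\lambda=d_{\mathbb N}=d_{[J]}+O(\epsilon^t)$. Since $z-w=d+(\lambda-1)w$, we obtain $\|z-w\|_\infty=O(\epsilon^t)$. As $t<\theta(y)$ was arbitrary, the constant and the logarithms can be absorbed. This proves the first claim.

Now suppose that $y_j<R_j$ for all $j$. Choose $L>J$ so that $1-y_1<y_{[L]}$ and $y_j<y_{j+1}+\dots+y_L$ for all $j\le J$. For large $n$ the same inequalities hold for $w$.

Let $0\le j\le J$ and $0\le s<w_{j+1}+\dots+w_L$. Go through $\ell=j+1,j+2,\dots$, subtracting $w_\ell$ from $s$ whenever it fits, and stop at the first $\ell>J$ where it does not fit. After each completed step $\ell$, the remainder is less than $w_{\ell+1}+\dots+w_L$. So we stop at some $\ell\le L$, with $s\in[w_B,w_B+w_\ell)$ and $B\subseteq\{j+1,\dots,\ell-1\}$. By Lemma 3(c), $f(s)=d_B+O(\epsilon)$.

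Taking $s=w_j$ for $j=J,J-1,\dots,1$ gives $d_j=O(\epsilon)$ by induction. Taking $j=0$ and $s=1-w_1$ then gives $d_{\{1\}^c}=O(\epsilon)$. So $1-\lambda=d_1+d_{\{1\}^c}=O(\epsilon)$, and $\|z-w\|_\infty=O(\epsilon)$. □

### 6.4 Proof of Theorem 2

First suppose that $\theta(y)=1$, so that $t>1$. Take $x_i=(n/i)^a$. Compare $y$ with the vector obtained by moving mass $u=3n^{-t/2}$ from column 2 to column 1. For $j=1,2$, the Fisher information about $w_j$ in cell $(i,j)$ is $x_i^2/(e^{x_iw_j}-1)\le C\min(x_i,1)$. So the squared Hellinger distance between the two laws of $X$ is $O(nu^2)\to0$, and the claim follows.

Now suppose that $\theta(y)<1$. Fix $t_0\in(\theta(y),1)$ and $\eta\in(0,1)$ with $t_0+3\eta<t$. Let $\delta\ne0$ be $t_0$-hidden. It is supported on $[J]$. We will move $y$ in the direction $\delta$ and disguise the move by changing the activities.

In each gap of $E$ where $\min\omega\le t_0$, pick a point with $\omega\le t_0$. Call these points $s_1<\dots<s_r$. There is at least one, since $\delta\ne0$. The vertical lines through them cut the plane into strips, numbered $0,\dots,r$ from the left. For $B\subseteq[J]$ with $y_B$ in strip $l$, the number $\delta_B$ has a common value $\delta^{(l)}$, and $\delta^{(0)}=0$.

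**Lemma 5.** *There are numbers $0<\rho<\sigma<1/2$ and $T>2$, an integer $q\ge1$, and a real rational function $\Pi$ with the following properties. Put $s_{r+1}=T$, let $Q_l$ be the rectangle $(s_l,s_{l+1})\times(-T,T)$ for $1\le l\le r$, and let $V=\{s:\operatorname{dist}(s,E)\le\rho\}$. Then $V$ misses every $\partial Q_l$, and*
$$
|\Pi|\le1\ \text{ on }\operatorname{Re}s\ge-\sigma,\qquad
|\Pi|\ge e^{-q(t_0+\eta)}\ \text{ on each }\partial Q_l,\qquad
|\Pi|\le e^{-q(1-\eta)}\ \text{ on }V.
$$

*Proof.* Let $\omega_\sigma(s)$ be the probability that Brownian motion from $s$ meets $E$ before the line $\operatorname{Re}s=-\sigma$. Almost surely, the motion first reaches the imaginary axis away from $0$ and crosses it at once. So $\omega_\sigma(s_l)\downarrow\omega(s_l)$ as $\sigma\downarrow0$. Fix $\sigma$ so that $\omega_\sigma(s_l)<t_0+\eta/2$ for $l\le r$.

In a half-plane, the hitting probability of a compact set is the Green potential of a finite measure $\nu$ on that set (Port and Stone, 1978, Chapter 6). Thus
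$$
\omega_\sigma(s)=\int_E\log\Bigl|\frac{s+v+2\sigma}{s-v}\Bigr|\,\nu(\mathrm dv).
$$
The kernel decreases in $|\operatorname{Im}s|$ and tends to zero as $|s|\to\infty$. Hence $\omega_\sigma<t_0+\eta/2$ on every $\partial Q_l$ once $T$ is large. For small $\rho$, the set $V$ misses these boundaries and $\omega_\sigma>1-\eta/2$ on $V$.

The compact set $\partial V\cup\bigcup_l\partial Q_l$ is disjoint from $E$. We can therefore replace $\nu$ by finitely many atoms $v_i\in E$ of mass $1/q$, with repetitions allowed, while changing the integral by less than $\eta/2$ on that set. Take $\Pi(s)=\prod_i(s-v_i)/(s+v_i+2\sigma)$. The bound on $V$ follows from the one on $\partial V$ by the maximum principle. □

*The disguise.* Put $\alpha=1/a$ and $\mu(x)=\alpha x^{-1-\alpha}$ for $x>0$. In this section,
$$
\phi(s)=\int_0^\infty(1-e^{-sx})\mu(x)\,\mathrm dx=\Gamma(1-\alpha)s^\alpha .
$$
Let $u=n^{-(t_0+3\eta)/2}$ and $z=y+u\delta$. Let $F_0=0$, and for $l\ge1$ let $F_l(s)=\phi(s-u\delta^{(l)})-\phi(s)$. The latter function is analytic and $O(u)$ near $\overline{Q_l}$.

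We approximate all the $F_l$ by one function, using the Hermite interpolation integral as in Walsh (1969). With $m=\lceil(\log n)/(2q)\rceil$ and $\beta(s)=\Pi(s)^m/(s+1)^2$, define
$$
F(s)=\sum_{l=1}^r\frac1{2\pi\mathrm i}\oint_{\partial Q_l}F_l(\xi)\,\frac{1-\beta(s)/\beta(\xi)}{\xi-s}\,\mathrm d\xi .
$$
The singularity at $\xi=s$ is removable, so $F$ is analytic on $\operatorname{Re}s\ge-\sigma$. It is real on the real axis. By Cauchy's formula, $F=F_l-\beta\Lambda$ in $Q_l$, and $F=-\beta\Lambda$ outside the closed rectangles, where
$$
\Lambda(s)=\sum_{l=1}^r\frac1{2\pi\mathrm i}\oint_{\partial Q_l}\frac{F_l(\xi)\,\mathrm d\xi}{\beta(\xi)(\xi-s)} .
$$
Since $e^{mq}\asymp\sqrt n$, Lemma 5 gives $|\Lambda|\le Cun^{(t_0+\eta)/2}=Cn^{-\eta}$, both on $V$ and on the line $\operatorname{Re}s=-\sigma$. It also gives $|\beta|\le Cn^{-(1-\eta)/2}$ on $V$. Therefore
$$
|F-F_l|\le Cn^{-(1+\eta)/2}\quad\text{on the part of }V\text{ in strip }l,\qquad0\le l\le r. \tag{11}
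$$

On the line $\operatorname{Re}s=-\sigma$ we have $|F(s)|\le Cn^{-\eta}|s+1|^{-2}$. Also $F(s)=O(|s|^{-2})$ at infinity. Laplace inversion along that line gives a real function $g$ with
$$
F(s)=\int_0^\infty e^{-sx}g(x)\,\mathrm dx\quad(\operatorname{Re}s>-\sigma),\qquad|g(x)|\le Cn^{-\eta}e^{-\sigma x}.
$$
Put $\tilde\mu=\mu-g$. Then $\tilde\mu/\mu=1+O(n^{-\eta})$ uniformly, so $\tilde\mu$ is positive. Its transform, defined as $\phi$ was, is $\tilde\phi(s)=\phi(s)+F(s)-F(0)$.

For $B\subseteq[J]$ with $y_B$ in strip $l$, and for $0\le s\le R_J$, put
$$
\Delta_B(s)=\tilde\phi(z_B+s)-\phi(y_B+s)=(F-F_l)(z_B+s)-F(0).
$$
By (11), the right side is analytic and $O(n^{-(1+\eta)/2})$ within distance $\rho/2$ of $[0,R_J]$. Cauchy's estimate gives
$$
\max_{[0,R_J]}\bigl|\Delta_B^{(k)}\bigr|\le Cn^{-(1+\eta)/2}\,k!\,(2/\rho)^k,\qquad k\ge0, \tag{12}
$$
with $C$ independent of $k$.

*Two priors.* Under the first prior, the shares are $y$ and the activities form a Poisson process of intensity $n\mu$. Under the second, the shares are $z/z_{\mathbb N}$, and the activities are $z_{\mathbb N}$ times the points of a Poisson process of intensity $n\tilde\mu$. The two share vectors differ by $u(\delta-\delta_{\mathbb N}y)+O(u^2)$. The vector $\delta-\delta_{\mathbb N}y$ is nonzero, because $\delta\neq0$ has finite support and $y$ does not. So the share vectors are more than $2n^{-t/2}$ apart in sup norm.

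The *pattern* of a row is the set of columns in which it has ones. The numbers of rows with each finite nonempty pattern $S$ are independent Poisson variables. Under the first prior their means are $nP_S$, where
$$
P_S=\int_0^\infty e^{-x}\prod_{j\in S}(e^{xy_j}-1)\,\mu(x)\,\mathrm dx=-\sum_{U\subseteq S}(-1)^{|U|}\phi(y_{S^c\cup U}). \tag{13}
$$
Under the second prior the means are $n\tilde P_S$, given by the last expression with $\tilde\phi$ and $z$ in place of $\phi$ and $y$.

Let $S_1=S\setminus[J]$ and $k=|S_1|$. Group the terms of (13) according to $U\cap[J]$. This writes $\tilde P_S-P_S$ as a signed sum of at most $2^J$ mixed differences of the functions $\Delta_B$ on $[0,R_J]$. Each has order $k$ and steps $(y_j)_{j\in S_1}$. By (12),
$$
|\tilde P_S-P_S|\le Cn^{-(1+\eta)/2}\,k!\,(2/\rho)^k\prod_{j\in S_1}y_j .
$$
Using $e^v-1\ge v$ in (13) gives
$$
P_S\ge\alpha\Gamma(|S|-\alpha)\prod_{j\in S}y_j\ge\frac{c\,k!}{(k+1)^2}\prod_{j\in S_1}y_j .
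$$
Write $e_k=\sum_{|A|=k}\prod_{j\in A}y_j$. Combining the last two bounds,
$$
n\sum_S\frac{(\tilde P_S-P_S)^2}{P_S}\le Cn^{-\eta}\sum_{k\ge0}(k+1)^2(2/\rho)^{2k}\,k!\,e_k. \tag{14}
$$
Since $y_j=O(j^{-b})$, for $v>0$ we have $v^ke_k\le\prod_j(1+vy_j)\le\exp(Cv^{1/b})$. Taking $v=k^b$ gives $k!\,e_k\le(e^Ck^{1-b})^k$ for $k\ge1$. As $b>1$, the series in (14) converges. The left side of (14) bounds the squared Hellinger distance between the two laws of the pattern counts. So their total variation distance tends to zero.

*Conclusion.* To pass from pattern counts to matrices, give the $M_n$ largest activities uniformly random labels in $[M_n]$. Take $M_n$ so large that, under both priors, all other rows are empty with probability $1-o(1)$. On that event, $X$ consists of the nonempty patterns placed at random among the first $M_n$ rows. Thus the two laws of $X$ are also within $o(1)$ in total variation. Under one of the priors, $\tilde w$ must then err by more than $n^{-t/2}$ with probability at least $1/2-o(1)$.

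Under both priors, Chebyshev's inequality shows that
$$
\Phi_x(1)/n\to\Gamma(1-\alpha),\qquad\Phi_x'(1)/n\to\alpha\Gamma(1-\alpha),\qquad\#\{i:x_i>v\}/n\to v^{-\alpha}
$$
in probability. Also $N=O_P(n^a)$. By a diagonal argument over rational $v$, there are sets of activities, of prior probability $1-o(1)$, along which these limits and (2) hold deterministically. For each $n$, some member of the relevant set has error probability at least $1/2-o(1)$. Both share vectors satisfy $\sup_j|w_j/y_j-1|\to0$, so this gives the required admissible sequence. □

### 6.5 Proof of Theorem 3

The proof of the second claim of Theorem 1 used (8) only for $\mathbb N$, $\{1\}^c$, $\{J+1\}^c$, singletons, and unions of a subset of $[L]$ with at most two greedy sets. Here $w_j\ge cj^{-b}$. So by Lemma 2, a greedy set has at most $Cm$ elements in $[2^m]$. All of the sets used therefore belong to $\mathcal B_M$, for an $M$ depending only on $y$. It remains to show that
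$$
\sup_{A\in\mathcal B_M}|K(A)-\Phi_x(w_A)|=O_P(\sqrt n). \tag{15}
$$

Chebyshev's inequality handles the finitely many cofinite sets. For finite $A$, put $A_0=\emptyset$ and $A_m=A\cap[2^m]$ for $m\ge1$. As in Lemma 1, we may replace $A$ by $A_{m_*}$, where $m_*=O(\log n)$.

The increment $K(A_m)-K(A_{m-1})$ is a sum of independent indicators. Its mean is at most $\Phi_x(w_{A_m\setminus A_{m-1}})\le Cn2^{-\gamma(b-1)m}$. There are at most $\exp(Cm^2)$ possible sets $A_m$. By Bernstein's inequality, the largest centered increment at level $m$ has expected absolute value at most
$$
C\bigl(m\sqrt n\,2^{-\gamma(b-1)m/2}+m^2\bigr).
$$
The sum over $m\le m_*$ is $O(\sqrt n)$, which proves (15). The deterministic argument now applies with $\epsilon$ equal to a large multiple of $n^{-1/2}$. □

### 6.6 Proof of Theorem 4

The ratio $R_j/y_j=\sum_{l\ge1}(1+l/(j+k_0))^{-b}$ increases strictly to infinity. So there is a $j_*\ge0$ such that $y_j>R_j$ exactly when $j\le j_*$. We have $j_*=0$ if and only if $y_1\le1/2$. Hidden sequences vanish beyond $j_*$. Together with the monotonicity of $R_j/y_j$, this proves (i).

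If $j_*\ge1$, then (5) with $J=j_*$ writes $E$ as a union of $2^{j_*}$ disjoint intervals. The gaps are $(y_B+R_j,\,y_B+y_j)$ for $j\le j_*$ and $B\subseteq[j-1]$. For $\delta$ supported on $[j_*]$, crossing such a gap changes $\delta_A$ by
$$
\delta_j-\delta_{j+1}-\dots-\delta_{j_*}.
$$
These $j_*$ linear forms are independent. Hence zero is the only $t$-hidden sequence if and only if, for each $j\le j_*$, some gap with index $j$ has $\omega>t$ throughout. This proves (ii).

In (iii), $E=[0,\bar p]\cup[p,1]$, and $\theta(y)$ is the minimum of $\omega$ over the single gap. Define $W$ on the upper half-plane by $W(\bar p^2)=1$ and
$$
W'(v)=\frac{p\bar p}{\pi}\Bigl(\frac1{v_*}-\frac1v\Bigr)\frac1{\sqrt{D(v)}},
$$
with the square root positive on $(\bar p^2,p^2)$. The derivative is real on $(\bar p^2,p^2)$ and on $(1,\infty)$, so $\operatorname{Re}W$ extends harmonically across those intervals by even reflection. On the rest of the real axis the derivative is imaginary. Thus $\operatorname{Re}W=1$ on $(0,\bar p^2]$, and also on $[p^2,1]$ by the choice of $v_*$. The residue at $0$ is $\mathrm i/\pi$, so $\operatorname{Re}W$ is bounded near $0$ and vanishes on $(-\infty,0)$. It is bounded at infinity because $W'(v)=O(|v|^{-3/2})$.

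It follows that $\operatorname{Re}W(s^2)$ is a bounded harmonic function on $H\setminus E$. It has the same boundary values as $\omega$, except possibly at $0$ and $\infty$, and so it equals $\omega$. Its minimum over the gap occurs at $s^2=v_*$, which gives (7). □
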